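# Lookahead Nash Optimization: Competing with the Best Preference Dataset Without Knowing the Preference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which pairs of responses a learner should have annotated in order to reach a Nash equilibrium of a general preference function. The best choice depends on the preference itself, so making it seems to require looking ahead to the end of training. We introduce *Lookahead Nash Optimization* (LNO), which competes with this choice without knowing the preference.

Our benchmark, the *lookahead error* $\mathfrak L(n)$, is the offset Rademacher complexity of the best $n$-pair dataset at the best candidate equilibrium, with the noise multiplied by an absolute constant. Suppose the prompt, response and policy sets are finite and the prompt distribution is known. Then on every preference, LNO reaches expected Nash gap $\mathfrak L(n)+\varepsilon$ with $O(n\log(1/\varepsilon))$ comparisons. The overhead does not depend on the size of any of the three sets, even logarithmically, and no realizability or coverage is assumed. For power-law rates with exponent at most 4, the logarithm disappears.

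For preference probabilities in $[1/4,3/4]$, we also compare LNO with arbitrary learners that return mixtures of the policies, allowing a factor 4 in accuracy. Up to a factor $O(\log(1/\varepsilon))$ and a burn-in long enough to see every prompt–response pair, LNO matches every offline learner that tolerates perturbations at its own noise level. It matches every adaptive PAC learner up to a further logarithm of the number of policies over $\varepsilon$ and an additive coverability term. The results are statistical: LNO is not computationally efficient.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) with general preferences looks for a policy that no competitor beats more than half of the time (Dudík et al., 2015; Munos et al., 2023; Swamy et al., 2024). Direct Nash Optimization (DNO; Rosset et al., 2024) scaled this approach to large language models. Annotation was its largest reported expense, and the choice of pairs had a large effect on its results.

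Rosset et al. leave the two sampling policies for a pair as design decisions. Their guidance comes from a concentrability coefficient that involves the policy yet to be learned. They also try an experiment, DNO-Lookahead, in which the initial model receives the pairs that its future iterations would generate. The outcome was mixed. Both observations point to one question:

> *How much is it worth to know in advance which pairs to annotate?*

There is reason to expect a large answer. A learner with lookahead can concentrate on the close calls at the equilibrium, and among approximate equilibria it can pick the one with the fewest close calls. For rewards, one imitates this by successively eliminating poor policies. Under intransitive preferences elimination is unsafe, since a policy that loses badly to the current candidate may belong to the final equilibrium. A union bound over the policy class $\Pi$ is also costly, because $\log|\Pi|$ plays the role of the parameter count of the model.

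We propose **Lookahead Nash Optimization** (LNO, Algorithm 1), which uses neither elimination nor a union bound. It rests on four ideas.

1. We collect into one convex set the vectors of losing margins that some dataset of $n$ pairs could resolve.
2. We keep the estimated margins on the boundary of this set. The *student* is the normal vector at that point, and the *teacher* is the sampling policy that resolves those margins.
3. Each annotated pair compares a student response with a teacher response. The noise of the label is absorbed by the fact that $n+1$ samples are no noisier than $n$.
4. The cost of a step is bounded by how badly the student loses to the lookahead solution. By antisymmetry, this is bounded in turn by the error we are trying to control.

Our results are as follows.

- **Lookahead saves at most a factor $O(\log(1/\varepsilon))$**, as measured by the benchmark of Definition 1. This holds for every preference and finite policy class, given the prompt distribution (Theorem 1).
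- **Student-versus-teacher pairs suffice.** Other pair distributions and unbiased linear estimators improve the noise multiplier in the benchmark by at most a factor 2 (Proposition 1).
- **The benchmark also constrains arbitrary learners.** For preferences in $[1/4,3/4]$, and up to explicit additive terms, we prove this for offline learners with no $\log|\Pi|$ factor (Theorem 2) and for adaptive learners with one (Theorem 3).

## 2 Preliminaries

Prompts $x$ and responses $y$ lie in finite sets $\mathcal X$ and $\mathcal Y$. As in DNO, the prompt distribution $\rho$ is an input to the algorithm, and we take it to have full support. A policy is a map $\pi:\mathcal X\to\Delta(\mathcal Y)$, and $\Pi$ is an arbitrary finite policy class. We identify a mixture $p\in\Delta(\Pi)$ with the policy $\sum_\pi p(\pi)\pi$. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\varepsilon\in(0,1/3]$.

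### 2.1 RLHF with General Preferences

A preference is a function $\mathcal P(y\succ y'\mid x)\in[0,1]$ with $\mathcal P(y\succ y'\mid x)+\mathcal P(y'\succ y\mid x)=1$. Put $a(x,y,y')=2\mathcal P(y\succ y'\mid x)-1$, and define

$$A(\pi,\pi')=\mathbb E_{x\sim\rho,\,y\sim\pi,\,y'\sim\pi'}\,a(x,y,y'),\qquad \mathrm{Gap}(p)=\max_{\pi\in\Pi}A(\pi,p).$$

The form $A$ is bilinear and antisymmetric. The gap of a mixture is nonnegative, and it vanishes exactly at the Nash equilibria, or von Neumann winners, over $\Pi$.

In one *comparison*, the learner sees a fresh $x\sim\rho$, chooses $y,y'$, and receives a label $o\in\{\pm1\}$ with mean $a(x,y,y')$. All learners in this paper return an element of $\Delta(\Pi)$.

### 2.2 Learning with Lookahead

A *teacher* is any policy $\nu$ with full support. It is a sampling policy that the learner constructs, and it need not lie in $\Pi$. If $y\sim\nu$ and $y'\sim p$, then $o\,\pi(y|x)/\nu(y|x)$ is an unbiased estimate of $A(\pi,p)$.

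To measure the noise of this estimate, replace the label by a fair sign $\sigma$ and define a random vector in $\mathbb R^\Pi$:

$$\zeta_\nu(\pi)=\sigma\,\frac{\pi(y|x)}{\nu(y|x)},\qquad x\sim\rho,\quad y\sim\nu(\cdot|x).$$

Let $Z_{\nu,n}$ be the average of $n$ independent copies of $\zeta_\nu$.

**Definition 1 (Lookahead error).** With $\kappa=576$,

$$\mathfrak L(n)=\inf_{p\in\Delta(\Pi),\ \nu}\ \mathbb E\max_{\pi\in\Pi}\big\{A(\pi,p)+\kappa Z_{\nu,n}(\pi)\big\}.\tag{1}$$

The expectation is an offset Rademacher complexity. It is small when $p$ is nearly an equilibrium and the dataset shows this with a constant safety factor. Competitors that lose by large margins may be measured crudely. Both $p$ and $\nu$ are chosen with full knowledge of $\mathcal P$. We have not optimized $\kappa$.

Little is lost by restricting (1) to student-versus-teacher pairs.

**Proposition 1.** *Fix $p\in\Delta(\Pi)$. Draw $x\sim\rho$, and draw $(y,y')$ from any full-support distribution depending on $x$. Suppose that for each $\pi\in\Pi$, the estimate $o\,W_\pi(x,y,y')$ is unbiased for $A(\pi,p)$ under every preference. Then, for $n$ independent draws and fair signs $\sigma_i$,*

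$$\mathfrak L(n)\le\mathbb E\max_{\pi\in\Pi}\Big\{A(\pi,p)+\frac{2\kappa}{n}\sum_{i=1}^n\sigma_iW_\pi(x_i,y_i,y_i')\Big\}.$$

## 3 Lookahead Nash Optimization

Let $\mathcal N$ be the finite set of teachers whose probabilities are multiples of $1/(2|\mathcal Y|)$. Define the sets of *envelopes*

$$\mathcal E_{\nu,n}=\Big\{b\in\mathbb R^\Pi:\ \mathbb E\max_\pi\{Z_{\nu,n}(\pi)-b(\pi)\}\le0\Big\},\qquad \mathcal E_n=\operatorname{conv}\bigcup_{\nu\in\mathcal N}\mathcal E_{\nu,n}.$$

These sets do not depend on $\mathcal P$. The algorithm uses three operations, which are well defined by Lemma 2. Ties are broken by any fixed rule.

- $\mathsf{tight}_n(v)=v+\lambda\mathbf 1$, where $\lambda$ is the smallest real number for which this vector lies in $\mathcal E_n$. We call the result *tight*.
- A *student* for a tight vector $b$ is a $p\in\Delta(\Pi)$ with $\langle p,b\rangle=\min_{e\in\mathcal E_n}\langle p,e\rangle$.
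- A *teacher* for $b\in\mathcal E_n$ is $\sum_j\alpha_j\nu_j$, where $b=\sum_j\alpha_jb^j$ is a convex combination with $\nu_j\in\mathcal N$ and $b^j\in\mathcal E_{\nu_j,n}$.

---

**Algorithm 1** Lookahead Nash Optimization (LNO)

**input:** policy class $\Pi$, prompt distribution $\rho$, integers $1\le n_1\le n_2\le\cdots$.

1. Choose any $c_0\in\Delta(\Pi)$, and set $B_0=\mathsf{tight}_{n_1}(0)$.
2. **For** iteration $k=1,2,\dots$:
   1. Set $n=n_k$, $T=n+15$ and $b_1=\mathsf{tight}_n(B_{k-1})$. Let $\nu^\circ$ be a teacher for $B_{k-1}$.
   2. **For** $t=1,\dots,T$:
      - Let $p_t$ be a student and $\nu_t$ a teacher for $b_t$. Set $\mu_t=(\nu_t+\nu^\circ)/2$.
      - Draw $x\sim\rho$, $y\sim\mu_t$ and $y'\sim p_t$, and obtain the label $o$.
      - Set $g_t(\pi)=o\,\pi(y|x)/\mu_t(y|x)$ and
        $$b_{t+1}=\mathsf{tight}_n\!\left(\frac{(n+1)b_t-g_t/3}{n+15}\right).$$
   3. Set $B_k=\frac1T\sum_{t\le T}b_t$. **Output** the checkpoint $c_k=\frac12c_{k-1}+\frac1{2T}\sum_{t\le T}p_t$.

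---

### 3.1 Derivation of Algorithm 1

**Margins as the state.** The coordinate $b_t(\pi)$ is a discounted estimate of the margin by which $\pi$ loses, up to scale and a common shift. The shift plays the role of the log-partition function in soft policy iteration. Here it is the least amount that makes all margins resolvable with $n$ pairs. The analysis bounds the gap through the total shift, to which step $t$ contributes $O(\langle p_t,b_t\rangle/n)$ in expectation.

**Why the student is a normal vector.** Suppose $(p^\star,\nu^\star)$ has value $\ell$ in (1). The unknown vector $s=\ell\mathbf 1-A(\cdot,p^\star)$ satisfies $3s/\kappa\in\mathcal E_n$. The definition of a student therefore gives

$$\langle p_t,b_t\rangle\le\frac3\kappa\langle p_t,s\rangle=\frac3\kappa\big(\ell+A(p^\star,p_t)\big).$$

On average, the right side is a small fraction of the lookahead error plus the learner's own gap. The algorithm benefits from $\nu^\star$ without having to identify it.

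**Why the previous teacher is kept.** The teacher $\nu_t$ reacts to label noise and may briefly neglect some competitors. Mixing in $\nu^\circ$ bounds the noise of a whole iteration by an envelope fixed before the iteration starts. The previous checkpoint beats each competitor by enough to pay for that envelope, so it keeps half of the weight.

### 3.2 Theoretical Analysis

**Theorem 1.** *In the setting of Section 2, for every preference and every $k$,*

$$\mathbb E\,\mathrm{Gap}(c_k)\le\left(\tfrac23\right)^k\big(2+\mathfrak L(n_1)\big)+\frac13\sum_{j=1}^k\left(\tfrac23\right)^{k-j}\mathfrak L(n_j).\tag{2}$$

*In particular:*

*(a) If $n_j=n$ for all $j$ and $k=\lceil\log_{3/2}(2/\varepsilon)\rceil$, then LNO uses $k(n+15)$ comparisons and*

$$\mathbb E\,\mathrm{Gap}(c_k)\le\mathfrak L(n)+\varepsilon.$$

*(b) Let $n_j=\lceil1.1^j\rceil$. Suppose $\mathfrak L(n)\le Dn^{-\alpha}$ for all $n$, where $D\ge1$ and $0<\alpha\le4$. After any number $N$ of comparisons, the latest checkpoint has expected gap at most $CDN^{-\alpha}$, for an absolute constant $C$.*

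The schedule in (b) uses neither $D$ nor $\alpha$. All proofs are in Appendix B.

Take $p$ in (1) to be an exact equilibrium. Then $-A(\pi,p)$ is the suboptimality of $\pi$ under the point-wise reward $r^\star(x,y)=\mathbb E_{y'\sim p}\,a(x,y,y')$. So LNO learns a general preference at the rate that the offset Rademacher bound gives for this single reward, on the dataset best suited to it.

**Example.** Take $M$ equally likely prompts, $K$ responses, and all $K^M$ deterministic policies. On each prompt, an unknown set $S_x$ of responses beats all the others with probability at least $3/4$. On a fraction $\beta$ of the prompts, $S_x$ has three elements, which may form a cycle. Elsewhere it has one.

Let $p$ play an equilibrium of $S_x$, and let $\nu$ be the equal mixture of the uniform laws on $S_x$ and $\mathcal Y$. The maximum in (1) splits over prompts. A singleton $S_x$ contributes zero and a triple contributes $O(\sqrt{M/n})$. For $n\ge MK$, Bernstein's inequality bounds the contribution of the other responses by $O(Ke^{-cn/(MK)})$. Hence LNO reaches expected gap $\varepsilon$ with

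$$O\Big(M\big(K\log(K/\varepsilon)+\beta^2/\varepsilon^2\big)\log(1/\varepsilon)\Big)$$

comparisons. The worst-case bound of Dudík et al. (2015) is of order $MK\log K/\varepsilon^2$. For $K=2$, $\beta=0$ and $\varepsilon=1/M$, our bound is $O(M\log^2M)$. The instance-dependent bound of Li et al. (2022) for the corresponding reward problem is at least of order $M^2$.

## 4 Comparison with Arbitrary Learners

Definition 1 refers to importance weighting and contains the constant $\kappa$. We now give comparisons that refer to neither.

For a function $r(x,y)$, let $\mathcal P_r$ be the preference with

$$a_r(x,y,y')=a(x,y,y')+r(x,y)-r(x,y').$$

Write $r(\pi)=\mathbb E_{x\sim\rho,y\sim\pi}\,r(x,y)$. The payoff under $\mathcal P_r$ is then $A(\pi,p)+r(\pi)-r(p)$.

**Offline learners.** Allow both the dataset and the learning rule to be tailored to $\mathcal P$. To exclude a rule that ignores its labels, we require it to succeed on average when each response is perturbed by a fraction of the standard error with which the dataset measures it.

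**Theorem 2.** *Let $\mathcal P$ take values in $[1/4,3/4]$, and put*

$$L=\lceil\log(|\mathcal Y|/\varepsilon)\rceil,\qquad N_0=|\mathcal Y|L/\min_x\rho(x).$$

*Let $\mathcal D$ be a list of triples $(x,y,y')$ in which each prompt $x$ occurs at most $N\rho(x)$ times. Let $m_{xy}$ be $L$ plus the number of occurrences of $y$ as a response to $x$. Independently for each $(x,y)$, let $r(x,y)$ be one quarter of the average of $8m_{xy}$ fair signs.*

*Suppose some learner, given labels for $\mathcal D$ from $\mathcal P_r$, has expected gap at most $\varepsilon$ under $\mathcal P_r$, averaged over $r$. Then the lookahead error of $\mathcal P$ satisfies $\mathfrak L(n)\le3\varepsilon$ for all $n\ge C(N+N_0)$, where $C$ is an absolute constant. Consequently, LNO reaches expected gap $4\varepsilon$ on $\mathcal P$ with a budget of*

$$O\big((N+N_0)\log(1/\varepsilon)\big)\ \text{comparisons}.$$

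**Adaptive learners.** Call a learner *$(\varepsilon,\delta)$-correct* if, on every preference, it stops almost surely and returns a mixture of gap at most $\varepsilon$ with probability at least $1-\delta$. Its sampling rule may be tuned to $\mathcal P$. Define the coverability coefficient $C_{\rm cov}=\max_x\sum_y\max_{\pi\in\Pi}\pi(y|x)$.

**Theorem 3.** *Let $\mathcal P$ take values in $[1/4,3/4]$, and let $\delta\le1/20$. Suppose an $(\varepsilon,\delta)$-correct learner uses at most $N>0$ comparisons in expectation on $\mathcal P$. Then, for an absolute constant $C$, we have $\mathfrak L(n)\le3\varepsilon$ whenever*

$$n\ge C\left(\frac{N}{\log(1/\delta)}+\frac{C_{\rm cov}}\varepsilon\right)\log\frac{|\Pi|}\varepsilon.$$

*For such $n$, LNO reaches expected gap $4\varepsilon$ with $O(n\log(1/\varepsilon))$ comparisons.*

The terms $N_0$ and $C_{\rm cov}/\varepsilon$ can be very large for language models. They enter only these two comparisons, and play no part in Theorem 1 or Proposition 1.

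## 5 Related Work

We group earlier work by whether it treats games or rewards, and by whether its bounds adapt to the instance.

**General preference optimization:** Dudík et al. (2015) introduced von Neumann winners over a policy class, with worst-case bounds of order $|\mathcal Y|\log|\Pi|/\varepsilon^2$. Saha and Krishnamurthy (2022) treat realizable preference classes. Rosset et al. (2024) bound the error of one iteration in terms of its sampling policies. Kim et al. (2026) study how on-policy sampling improves coverage in DPO, and Nan et al. (2026) add explicit exploration to iterative Nash learning.

**Instance-dependent learning in games:** Maiti et al. (2023) give instance-dependent sample complexities for $2\times2$ and $n\times2$ zero-sum games. Ito et al. (2025) prove instance-dependent regret bounds for self-play. Jiang and Zhang (2026) bound the cost of estimating an equilibrium with small bias. These works concern a single payoff matrix, without prompts or a policy class.

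**Instance-dependent learning of rewards:** Two works are closest to ours. Li et al. (2022) compete with the best sampling design for contextual bandits, measured by variance, and pay a factor $\log|\Pi|$. Katz-Samuels et al. (2020) replace the union bound by a Gaussian width in linear bandits. Both rely on a fixed ordering of the alternatives by reward. To our knowledge, Theorem 1 is the first guarantee for general preferences that competes with the best design at a cost independent of the policy class.

**Techniques:** Offset Rademacher complexity is due to Liang et al. (2015), and our envelopes resemble the achievable regret bounds of Foster et al. (2015). Simulating future data with random labels is the random playout method (Rakhlin et al., 2012; Rakhlin and Sridharan, 2016). Playing a normal vector goes back to Blackwell (1956). The last step of our main proof is a self-bounding argument (Zimmert and Seldin, 2021), which Rouyer and Seldin (2020) combine with a separate exploration distribution. Lemma 1 is a convex-order relative of multiple importance sampling (Veach and Guibas, 1995). The new ingredient is the set $\mathcal E_n$, which joins all sampling designs into one potential and supplies both members of each pair.

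## 6 Conclusion

Knowing in advance which pairs to annotate saves at most a factor $O(\log(1/\varepsilon))$ in the sense of Definition 1. This holds for every preference and finite policy class, provided the prompt distribution is known. The pairs that achieve it compare the current student with a teacher built from the student's estimated margins.

Several questions remain open. LNO works with vectors indexed by $\Pi$ and updates after every label, and we do not have an efficient or batched version. We also do not know whether the multiplier $\kappa$ can be brought close to 1, or whether the additive terms of Section 4 can be removed.

# Appendix

## A Extension to Rewards

The proof of Theorem 1 uses only two facts about the feedback. The form $A$ is bilinear, antisymmetric and bounded by 1. The labels are signs for which $g_t$ has conditional mean $A(\cdot,p_t)$.

Consider a contextual bandit with rewards in $[0,1]$ and policy values $V(\pi)$. Play $\mu_t$ on one prompt and $p_t$ on an independent prompt, and draw a sign whose mean is the difference of the two rewards. Both facts hold with $A(\pi,p)=V(\pi)-V(p)$. Theorem 1 therefore applies to agnostic policy learning from bandit feedback, with two samples per comparison.

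## B Detailed Proofs

For random vectors, write $U\preceq V$ if $\mathbb EF(U)\le\mathbb EF(V)$ for every convex $F$. This holds when $U$ is a conditional expectation of $V$, and it is preserved by sums of independent terms. An average of $n+1$ terms is the mean of its leave-one-out averages, so

$$Z_{\nu,n+1}\preceq Z_{\nu,n}.\tag{3}$$

For $v\in\mathbb R^\Pi$, we write $\max v$ for its largest coordinate.

### B.1 Envelopes

**Lemma 1 (Pooling teachers).** *Let $\mu$ and the $\nu_j$ be teachers with $\mu\ge\frac12\sum_j\alpha_j\nu_j$, where $\alpha$ is a probability vector. Let $(x,y,\sigma)$ generate $\zeta_\mu$. There is a coupling with the $\zeta_{\nu_j}$ such that*

$$\mathbb E\Big[\sum_j\alpha_j\zeta_{\nu_j}\ \Big|\ x,y,\sigma\Big]=\frac13\zeta_\mu.$$

*Proof.* At each $(x,y)$, Jensen's inequality gives

$$\sum_j\frac{\alpha_j}{\nu_j+\mu}\ge\frac1{\sum_j\alpha_j\nu_j+\mu}\ge\frac1{3\mu}.$$

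Choose $\theta(x,y)\in(0,1]$ so that $\theta$ times the left side equals $1/(3\mu)$. Put $q_j=\theta\nu_j/(\nu_j+\mu)$. Then $q_j\le1$ and $\mu q_j\le\nu_j$.

Generate $\zeta_{\nu_j}$ on the same prompt $x$. With probability $q_j(x,y)$, reuse $(y,\sigma)$. Otherwise, draw a response from the law proportional to $\nu_j-\mu q_j$, together with a fresh fair sign. The response has law $\nu_j(\cdot|x)$, and its sign is fair and independent of the prompt and response.

The second case contributes zero to the conditional mean. The first contributes

$$\sigma\pi(y|x)\sum_j\frac{\alpha_jq_j}{\nu_j}=\frac{\sigma\pi(y|x)}{3\mu(y|x)}.\qquad\blacksquare$$

**Lemma 2 (Geometry).** *The set $\mathcal E_n$ is a nonempty, closed, convex, upward-closed subset of $\mathbb R_+^\Pi$, and $\mathcal E_n\subseteq\mathcal E_{n+1}$. Every tight vector has a student. If $(p^\star,\nu^\star)$ has value $\ell$ in (1), then*

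$$\frac3\kappa s\in\mathcal E_n,\qquad\text{where }s=\ell\mathbf 1-A(\cdot,p^\star).$$

*Proof.* Each $\mathcal E_{\nu,n}$ is a nonempty upward-closed polyhedron, because $Z_{\nu,n}$ takes finitely many values. It lies in $\mathbb R_+^\Pi$ because $\mathbb EZ_{\nu,n}=0$. It is therefore a polytope plus $\mathbb R_+^\Pi$, and so is $\mathcal E_n$. The inclusion follows from (3).

A tight vector is a boundary point, so it has a supporting hyperplane. Upward closure makes the inward normal nonnegative, and normalizing it gives a student.

Round each entry of $\nu^\star/2$ up to a multiple of $1/(2|\mathcal Y|)$. The entries for each prompt sum to at most 1, so some $\nu\in\mathcal N$ satisfies $\nu\ge\nu^\star/2$. Lemma 1 gives $Z_{\nu,n}\preceq3Z_{\nu^\star,n}$. Hence

$$\mathbb E\max(Z_{\nu,n}-3s/\kappa)\le\frac3\kappa\,\mathbb E\max(\kappa Z_{\nu^\star,n}-s)=0.\qquad\blacksquare$$

**Lemma 3 (Absorbing one label).** *Let $\nu$ be a teacher for $b\in\mathcal E_n$, and let $\mu\ge\nu/2$ be a teacher. There is a real function $\phi$ of the triple $(x,y,\sigma)$ generating $\zeta_\mu$ such that $\mathbb E\phi\le0$ and, for every triple,*

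$$(n+1)b-\tfrac13\zeta_\mu+\phi\mathbf 1\in n\,\mathcal E_n.$$

*Proof.* Let $b=\sum_j\alpha_jb^j$ be the decomposition that defines $\nu$. For $z\in\mathbb R^\Pi$, set

$$\phi_j(z)=\mathbb E\max\big(z+nZ_{\nu_j,n}-(n+1)b^j\big).$$

By the definition of an envelope,

$$(n+1)b^j-z+\phi_j(z)\mathbf 1\in n\,\mathcal E_{\nu_j,n}.\tag{4}$$

By (3),

$$\mathbb E\phi_j(\zeta_{\nu_j})=(n+1)\,\mathbb E\max(Z_{\nu_j,n+1}-b^j)\le0.$$

Put $z=\zeta_{\nu_j}$ in (4), under the coupling of Lemma 1. Average over $j$ with weights $\alpha_j$, and take the conditional expectation given $(x,y,\sigma)$. Both operations stay in the convex set $n\mathcal E_n$. This proves the claim with $\phi=\mathbb E[\sum_j\alpha_j\phi_j(\zeta_{\nu_j})\mid x,y,\sigma]$. ∎

### B.2 Proof of Theorem 1

Define

$$\Lambda_k=\max\big(A(\cdot,c_k)+21B_k\big).$$

Since $B_k\ge0$, we have $\mathrm{Gap}(c_k)\le\Lambda_k$. Fix an iteration $k$ and condition on everything before it. We will show that

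$$\mathbb E\Lambda_k\le\tfrac23\Lambda_{k-1}+\tfrac13\mathfrak L(n_k).\tag{5}$$

Write $n=n_k$ and $B=B_{k-1}$. Lemma 2 gives $B\in\mathcal E_n$, so $b_1\le B$. Put

$$w_t=\langle p_t,b_t\rangle=\min_{e\in\mathcal E_n}\langle p_t,e\rangle\ge0.$$

Bars denote averages over $t=1,\dots,T$, and $\mathbb E_t$ conditions on the history before comparison $t$. Note that $\mathbb E_tg_t=A(\cdot,p_t)$.

**Step 1: From fair signs to true labels.** Apply Lemma 3 to $b_t$ and $\mu_t$. Let $\phi_t$ be the value of $\phi$ at the observed triple $(x,y,o)$. Then

$$e_t:=(n+1)b_t-\tfrac13g_t+\phi_t\mathbf 1\in n\,\mathcal E_n.\tag{6}$$

Pairing this with $p_t$ shows that, for every triple,

$$h_t:=w_t-\tfrac13\langle p_t,g_t\rangle+\phi_t\ge0.$$

If the label were a fair sign, the mean of $h_t$ would be at most $w_t$. The true probability of any triple is at most twice its probability under a fair sign. Since $h_t\ge0$, it follows that $\mathbb E_th_t\le2w_t$. Finally, $\mathbb E_t\langle p_t,g_t\rangle=A(p_t,p_t)=0$, so

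$$\mathbb E_t\phi_t\le w_t.\tag{7}$$

**Step 2: Bounding the estimated payoffs.** The update has the form

$$(n+15)b_{t+1}=(n+1)b_t-\tfrac13g_t+u_t\mathbf 1=e_t+(u_t-\phi_t)\mathbf 1\tag{8}$$

for a scalar $u_t$. Pair (8) with $p_{t+1}$. By (6), $\langle p_{t+1},e_t\rangle\ge nw_{t+1}$, so

$$u_t\le\phi_t+15w_{t+1}\qquad(t<T).$$

Sum (8) over $t<T$, and use $e_T\ge0$ for the last step. With $U=\sum_{t<T}u_t+\phi_T$, this gives

$$\frac13\sum_{t\le T}g_t+14\sum_{t\le T}b_t\le(n+15)b_1+U\mathbf 1.$$

By (7), $\mathbb EU\le16\,\mathbb E\sum_{t\le T}w_t$. Since $T=n+15$ and $b_1\le B$,

$$\bar g+42\bar b\le3B+\frac{3U}T\mathbf 1,\qquad\mathbb E\frac{3U}T\le48\,\mathbb E\bar w.\tag{9}$$

**Step 3: From estimated to true payoffs.** Let $d_t=A(\cdot,p_t)-g_t$. Condition on the history before comparison $t$. Let $g_t'$ be an independent copy of $g_t$, and let $\sigma$ be an independent fair sign.

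Jensen's inequality gives $d_t\preceq g_t'-g_t$. This difference has the law of $\sigma(g_t'-g_t)$, which is the midpoint of $2\sigma g_t'$ and $-2\sigma g_t$. Both have the law of $2\zeta_{\mu_t}$. Since $\mu_t\ge\nu^\circ/2$, Lemma 1 now gives

$$d_t\preceq2\zeta_{\mu_t}\preceq6\zeta_{\nu^\circ}.$$

The last law is fixed throughout the iteration. Inside any convex function, we may therefore replace $d_T,d_{T-1},\dots,d_1$ in turn by independent copies of $6\zeta_{\nu^\circ}$. Together with (3), this yields $\bar d\preceq6Z_{\nu^\circ,n}$.

Let $B=\sum_j\alpha_jB^j$ and $\nu^\circ=\sum_j\alpha_j\nu^j$ be the decomposition that defines $\nu^\circ$. Applying Lemma 1 to each of the $n$ summands gives a coupling under which $Z_{\nu^\circ,n}\preceq3\sum_j\alpha_jZ_{\nu^j,n}$. Hence

$$\mathbb E\max(\bar d-18B)\le18\sum_j\alpha_j\,\mathbb E\max(Z_{\nu^j,n}-B^j)\le0.$$

Put $Q=3U/T+\max(\bar d-18B)$. Combining this with (9),

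$$A(\cdot,\bar p)+42\bar b\le21B+Q\mathbf 1,\qquad\mathbb EQ\le48\,\mathbb E\bar w.$$

Add $A(\cdot,c_{k-1})$ to both sides and divide by 2. Since $c_k=(c_{k-1}+\bar p)/2$ and $B_k=\bar b$, we obtain

$$\mathbb E\Lambda_k\le\tfrac12\Lambda_{k-1}+24\,\mathbb E\bar w.\tag{10}$$

**Step 4: Comparing with lookahead.** Take any $(p^\star,\nu^\star)$, with $\ell$ and $s$ as in Lemma 2. Then $s\ge0$ and $w_t\le(3/\kappa)\langle p_t,s\rangle$. Using $\bar p\le2c_k$ and antisymmetry,

$$\bar w\le\frac6\kappa\langle c_k,s\rangle=\frac6\kappa\big(\ell+A(p^\star,c_k)\big)\le\frac6\kappa(\ell+\Lambda_k).$$

Since $24\cdot6/\kappa=1/4$, inequality (10) becomes

$$\mathbb E\Lambda_k\le\tfrac12\Lambda_{k-1}+\tfrac14(\ell+\mathbb E\Lambda_k).$$

All variables take finitely many values, so we may rearrange. Taking the infimum over $(p^\star,\nu^\star)$ proves (5).

**Step 5: Unrolling.** The vector $s$ of Lemma 2 is at most $(1+\ell)\mathbf 1$. Hence $B_0\le(3/\kappa)(1+\mathfrak L(n_1))\mathbf 1$, and so $\Lambda_0\le2+\mathfrak L(n_1)$. Iterating (5) gives (2), and (a) follows.

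For (b), note that $\frac23\cdot1.1^4<1$. The right side of (2) is therefore $O(D\,1.1^{-\alpha k})$, uniformly in $\alpha\le4$. The first $k+1$ iterations use $O(1.1^k)$ comparisons, which gives the claim. ∎

### B.3 Proof of Proposition 1

For one draw $(x,y,y',\sigma)$, take a further fair sign $\tau$. Set $\tilde y=y$ if $\tau=1$ and $\tilde y=y'$ otherwise, and set $\tilde\sigma=\tau\sigma$. The law $\nu$ of $\tilde y$ given $x$ is a teacher. The sign $\tilde\sigma$ is independent of $(x,y,y',\tau)$.

Apply unbiasedness to the preferences $a(x,y,y')=r(x,y)-r(x,y')$. For all sufficiently small $r$, it gives

$$2\,\mathbb E[\tau W_\pi\,r(x,\tilde y)]=r(\pi)-r(p).$$

Hence

$$\mathbb E[2\sigma W_\pi\mid x,\tilde y,\tilde\sigma]=\tilde\sigma\,\frac{\pi(\tilde y|x)-p(\tilde y|x)}{\nu(\tilde y|x)}.$$

The term involving $p$ has mean zero and does not depend on $\pi$. Applying Jensen's inequality to all $n$ draws proves the claim. ∎

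### B.4 Proof of Theorem 2

**Step 1: Most of the perturbation is never read.** Generate the label of $(x,y,y')$ as follows. Independently pick a uniformly random one of the $8m_{xy}$ signs defining $r(x,y)$, say $\sigma$, and one of those defining $r(x,y')$, say $\sigma'$. Draw a label with mean $a(x,y,y')+(\sigma-\sigma')/4\in[-1,1]$. Given all the signs, the labels are independent and distributed according to $\mathcal P_r$.

At most $m_{xy}$ signs of $(x,y)$ are read, and their positions are independent of the values of the signs. Reorder the signs so that those read are among the first $m_{xy}$. Call these the *head*, and the other $7m_{xy}$ the *tail*. Split $r=r_H+r_T$ accordingly.

The learner's output $\hat p$ is a function of the heads and of auxiliary randomness. It is independent of the tails. Put $\bar p=\mathbb E\hat p$ and $G=\mathbb E\,r_H(\hat p)$.

**Step 2: The learner gains little from the heads.** Split each tail into $m_{xy}$ blocks of seven signs. Use the block majorities as a new head, and run the learner on it with fresh auxiliary randomness. The output $\hat p'$ has the law of $\hat p$, and it is independent of $\hat p$ and the original heads. In particular, $\mathbb EA(\hat p',\hat p)=0$.

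Given its majority, a block has expected sum $35/16$ times that majority. So $\mathbb E\,r(\hat p')=\frac{35}{16}G$, whereas $\mathbb E\,r(\hat p)=G$. Using $\hat p'$ as a competitor gives $\varepsilon\ge\frac{19}{16}G$, and hence $G\le\varepsilon$.

Now apply Jensen's inequality, conditionally on the tails, to the assumption

$$\varepsilon\ge\mathbb E\max_\pi\{A(\pi,\hat p)+r(\pi)-r(\hat p)\}.$$

Since $\mathbb E\,r_T(\bar p)=0$, we obtain

$$\mathbb E\max_\pi\{A(\pi,\bar p)+r_T(\pi)\}\le\varepsilon+G\le2\varepsilon.\tag{11}$$

**Step 3: The tails dominate the sampling noise.** Choose the teacher $\nu(y|x)\propto m_{xy}$. Let $n\ge2J(N+N_0)$, where $J$ is a large absolute constant. Since $\sum_ym_{xy}\le2(N+N_0)\rho(x)$, the expected count of $(x,y)$ among the $n$ draws defining $Z_{\nu,n}$ satisfies

$$M_{xy}:=n\rho(x)\nu(y|x)\ge Jm_{xy}.$$

Let $z(x,y)$ be the sum of the signs drawn at $(x,y)$, divided by $M_{xy}$. Then $Z_{\nu,n}(\pi)=z(\pi)$. Set $v(x,y)=\kappa z(x,y)$ if the count of $(x,y)$ is at most $2M_{xy}$ and $\kappa|z(x,y)|\le1/16$. Otherwise set $v(x,y)=0$.

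Condition on all the counts. The coordinates of $v$ are then independent and symmetric. Fix one coordinate and drop its indices. With $J'=J/(4\kappa^2)$, Hoeffding's inequality gives $\Pr(|v|\ge u)\le2e^{-J'mu^2}$. Integrating,

$$\mathbb E(|v|-u)_+\le\frac{2}{\sqrt{J'm}}\,e^{-J'mu^2}\qquad(u\ge0).$$

The left side vanishes for $u\ge1/16$.

We use the standard lower bound on binomial tails (see Montgomery-Smith, 1990). For an absolute constant $C_1$, a sum $S$ of $l$ fair signs satisfies $\Pr(S\ge lt)\ge e^{-C_1(1+lt^2)}$ for all $t\in[0,1]$. Here $r_T=S/(32m)$ with $l=7m$. Applying the bound to the event $r_T\ge u+1/(16\sqrt m)$ gives, for an absolute constant $C_2$,

$$\mathbb E(|r_T|-u)_+\ge m^{-1/2}e^{-C_2(1+mu^2)}\qquad(0\le u\le1/16).$$

For large $J$, we thus have $\mathbb E(|v|-u)_+\le\mathbb E(|r_T|-u)_+$ for all $u\ge0$. The even part of a convex function is a constant plus a nonnegative mixture of the functions $(|\cdot|-u)_+$. By symmetry, $v\preceq r_T$ in each coordinate. By independence, the same holds for the vectors. So (11) holds with $v$ in place of $r_T$.

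It remains to bound the truncation error. Unconditionally, $\mathbb Ez^2=1/M$. The Cauchy–Schwarz, Chernoff and Hoeffding inequalities give

$$\mathbb E|\kappa z-v|\le\frac\kappa{\sqrt M}\Big(e^{-M/3}+2e^{-M/(1024\kappa^2)}\Big)^{1/2}\le e^{-L}\le\frac\varepsilon{|\mathcal Y|}$$

for large $J$, because $M\ge JL$. Therefore

$$\mathbb E\max_\pi|\kappa z(\pi)-v(\pi)|\le\sum_{x,y}\rho(x)\frac\varepsilon{|\mathcal Y|}=\varepsilon.$$

The pair $(\bar p,\nu)$ thus has value at most $3\varepsilon$ in (1). The last claim follows from Theorem 1(a). ∎

### B.5 Proof of Theorem 3

Write $L_\delta=\log(1/\delta)$, and let $\hat p$ be the learner's output. Let $F_r$ be the event that $\hat p$ has gap at most $\varepsilon$ under $\mathcal P_r$. Probabilities and expectations below are under $\mathcal P$. Put

$$\bar p=\mathbb E[\hat p\mid F_0],\qquad s(\pi)=2\varepsilon-A(\pi,\bar p)\in[\varepsilon,2].$$

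By Wald's identity, there is a policy $\nu_0$ such that each $(x,y)$ appears in comparisons at most $2N\rho(x)\nu_0(y|x)$ times in expectation.

**Step 1: Undetectable perturbations are small.** Suppose that

$$|r|\le\frac18,\qquad\mathbb E_{x\sim\rho,y\sim\nu_0}r^2\le\frac{L_\delta}{200N}.\tag{12}$$

The KL divergence between signs with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$, and $|a_r|\le3/4$. Apply the chain rule up to the stopping time, as in Kaufmann et al. (2016). The divergence between the transcripts under $\mathcal P$ and $\mathcal P_r$ is at most $\frac{64}7N\,\mathbb E_{\nu_0}r^2\le L_\delta/20$.

If $\Pr(F_r^c)>1/4$, data processing would make this divergence at least $L_\delta/4-0.57$. That exceeds $L_\delta/20$ because $\delta\le1/20$. The same argument applies to $-r$. Therefore $\Pr(F_r\cap F_{-r}\mid F_0)\ge1/3$.

On $F_r\cap F_{-r}$, use $\pi$ as a competitor under $\mathcal P_r$ and $\bar p$ as a competitor under $\mathcal P_{-r}$. Adding the two inequalities gives

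$$r(\pi)-r(\bar p)\le2\varepsilon-A(\pi,\hat p)-A(\bar p,\hat p).$$

The right side is nonnegative on $F_0$, and its mean given $F_0$ is $s(\pi)$. Hence

$$r(\pi)-r(\bar p)\le3s(\pi).\tag{13}$$

**Step 2: Bounding the variance.** Let $\nu$ be the equal mixture of $\nu_0$, the uniform policy, and the policy proportional to $\max_{\pi\in\Pi}\pi(y|x)$. Fix $\pi$, and put $f=(\pi-\bar p)/\nu$ and $v=\mathbb E_{x\sim\rho,y\sim\nu}f^2$. Then $|f|\le3C_{\rm cov}$.

If $v>0$, take $r=tf$ with

$$t=\min\left\{\frac1{24C_{\rm cov}},\ \sqrt{\frac{L_\delta}{600Nv}}\right\}.$$

This $r$ satisfies (12), so (13) gives $tv\le3s(\pi)$. With $H=5400(N/L_\delta+C_{\rm cov}/\varepsilon)$, we conclude in all cases that

$$v\le Hs(\pi)^2,\qquad|f|\le Hs(\pi).$$

**Step 3: Bounding the lookahead error.** The variable $D_\pi=Z_{\nu,n}(\pi)-\langle\bar p,Z_{\nu,n}\rangle$ is an average of $n$ independent copies of $\sigma f$. Put $\lambda=n/(2\kappa^2Hs(\pi))$. Using $u_+\le e^{\lambda u}/\lambda$, and $\cosh u\le1+u^2$ for $|u|\le1$, we obtain

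$$\mathbb E\big(\kappa D_\pi-s(\pi)\big)_+\le\frac{2\kappa^2Hs(\pi)}n\exp\left(-\frac n{4\kappa^2H}\right).$$

For $n\ge4\kappa^2H\log(|\Pi|/\varepsilon)$, this is at most $\varepsilon/|\Pi|$. Since $\mathbb E\langle\bar p,Z_{\nu,n}\rangle=0$,

$$\mathfrak L(n)\le2\varepsilon+\mathbb E\max_\pi\{\kappa D_\pi-s(\pi)\}\le3\varepsilon.$$

The last claim follows from Theorem 1(a). ∎
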